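# CONDITIONS FOR THE ASYMPTOTIC NORMALITY OF TURING'S ESTIMATOR UNDER GENERAL COVERAGE RULES

Claude

*Autonomous unpublished manuscript*

Turing's estimator and Esty's variance estimate $V_n$ can be defined for any symmetric rule that maps a sample to a covered set containing it and ignores new observations that are already covered. Assuming that the variance estimate diverges and, together with the coverage, obeys a law of large numbers over a short window of sample sizes, we give a necessary and sufficient condition for asymptotic normality throughout the window. For observations that are sets of species, with polynomial expected size and arbitrary dependence within a set, we prove asymptotic normality whenever $V_n/\log^6n\to\infty$ and the estimator stays away from one, both in probability. For sets of bounded size, $\log^2n$ suffices and is sharp. For a fixed distribution and a fixed monotone rule with bounded doubleton degrees, normality holds along a set of sample sizes of density one if and only if $V_n\to\infty$ in probability along such a set.

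*Key words and phrases.* Sample coverage, Turing's formula, incidence data, leave-one-out estimation, asymptotic normality.

**1. Introduction.** Let $X_1,X_2,\ldots$ be i.i.d. observations in a measurable space $\mathcal X$ under a probability $P_n$, and let $A_k$ be the multiset $\{X_1,\ldots,X_k\}$. Write $A+x$ for $A$ with $x$ added, and $A_k-i$ for $A_k$ with $X_i$ deleted. A *coverage rule* assigns to each finite multiset $A$ a set $H(A)\subset\mathcal X$, with $I\{x\in H(A)\}$ jointly measurable, such that

$$A\subset H(A),\qquad H(A+x)=H(A)\quad\text{for all }x\in H(A).\tag{1.1}$$

The rule is *monotone* if $H(A)\subset H(A+x)$ for all $A$ and $x$. The space and the rule may depend on $n$. The probability left uncovered by the sample is

$$Q_k=P_n\{X_{k+1}\notin H(A_k)\mid A_k\}.\tag{1.2}$$

Call an index $i\le k$ a *singleton* if $H(A_k-i)\ne H(A_k)$, or equivalently $X_i\notin H(A_k-i)$. Call a pair $\{i,j\}$ of nonsingletons a *doubleton* if $H(A_k-i-j)\ne H(A_k)$, or equivalently $X_i\notin H(A_k-i-j)$. Let $F_1(k)$ and $F_2(k)$ count the singletons and the doubletons, and put

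$$\widehat Q_k=\frac{F_1(k)}k,\qquad V_k=F_1(k)\Big(1-\frac{F_1(k)}k\Big)+2F_2(k),\qquad T_k=\frac{k(\widehat Q_k-Q_k)}{\sqrt{V_k}},\tag{1.3}$$

with $T_k=0$ if $V_k=0$. The intervals $\widehat Q_n\pm z\sqrt{V_n}/n$ have their nominal levels in the limit when

$$T_n\xrightarrow{\mathrm D}N(0,1).\tag{1.4}$$

In the species problem, $H(A)$ is the set of species in $A$, and $F_j(n)$ is the number of species seen $j$ times. Then $\widehat Q_n$ is Turing's estimator, introduced by Good [12], and (1.4) was first proved by Esty [7] for $E_nF_1(n)$ of order $n$. Let $p_a$ be the probability of species $a$, and let $\sigma_n^2=\sum_a np_a(1+np_a)e^{-np_a}$. Assuming $\limsup E_nF_1(n)/n<1$, Zhang and Zhang [17] showed that $T_n$, with expected counts in its denominator, is asymptotically standard normal if and only if

$$\sigma_n\to\infty,\qquad \sigma_n^{-2}\sum_a(np_a)^2e^{-np_a}I\{np_a>\varepsilon\sigma_n\}\to0\quad\forall\varepsilon>0.\tag{1.5}$$

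They deduced (1.4), and noted that $\sigma_n/\log n\to\infty$ implies (1.5). Chang and Grabchak [4] treated the estimators of higher order.

The argument of [17] rests on the independence of the species counts under Poisson sampling. In many applications, however, one observation is a set of species: the plants in a quadrat, the variants in a genome, or the branches reached by a test of a program. The chance that the next observation shows something new is (1.2) with

$$H(A)=\Big\{x:\ x\subset\bigcup_{y\in A}y\Big\}.\tag{1.6}$$

The species within an observation may be dependent in any manner, and Poisson sampling does not remove this dependence. Other coverage rules are the convex hull, the linear span, and the set of constraints satisfied by the unique solution of a sampled optimization problem. The last of these need not be monotone.

The estimator has a long history in such settings. Conditions (1.1) are essentially the axioms of a violator space [9]. The relation $E_nF_1(n)=nE_nQ_{n-1}$ is Efron's identity [6] for convex hulls, and the sampling lemma of Gärtner and Welzl [10] in general. Lo [15] extended the species problem to general coverage problems and gave a normal approximation for planar hulls; see also Baldin and Reiß [2]. Chatterjee, Diaconis and Holmes [5] bound the mean squared error for general set-valued maps, and Campi and Garatti [3, 8] give error bounds for compression schemes. Ayed et al. [1] give conservative intervals for a related quantity when the species in an observation are independent. The closest general limit theory that we know is that of Last and Molchanov [14] for hulls of Poisson processes. Their normal approximation bounds have to be evaluated model by model, and their axioms make the variance term corresponding to $F_2$ vanish.

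This paper shows that Esty's variance formula and the normal law do not depend on independence between species. We derive an exact relation between the errors at consecutive sample sizes. In the limit it becomes the Cauchy–Riemann equation for a multiple of the characteristic function, viewed as a function of the sample size and the Fourier variable. The identity theorem then forces the normal law.

The theorems are stated and proved in Section 2. Section 3 recovers (1.5) and examines the sharpness of the conditions. Four lemmas are proved in the Appendix.

**2. Main results and proofs.**

2.1. *Main results.* The *degree* $d_i(k)$ is the number of doubletons of $A_k$ that contain $i$, so that $\sum_id_i(k)=2F_2(k)$. Let $\Phi$ be the standard normal distribution function.

THEOREM 1. *Let $H$ be any coverage rule. Suppose there are constants $s_n\to\infty$ and $\rho_n\in(0,1]$ such that $m_n=\lfloor n\rho_n/s_n\rfloor\to\infty$ and*

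$$\max_{n\le k\le n+m_n}E_n\Big\{\Big|\frac{1-Q_k}{\rho_n}-1\Big|+\Big|\frac{V_k}{s_n^2}-1\Big|\Big\}\to0.\tag{2.1}$$

*Then*

$$\max_{n\le k\le n+m_n}\sup_t|P_n\{T_k\le t\}-\Phi(t)|\to0\tag{2.2}$$

*if and only if*

$$\frac1{m_ns_n^2}\sum_{k=n+1}^{n+m_n}E_n\sum_{i=1}^kd_i(k)I\{d_i(k)>\varepsilon s_n\}\to0\qquad\forall\varepsilon>0.\tag{2.3}$$

REMARK 1. If the degrees are bounded by $o(s_n)$, the law of large numbers (2.1) alone gives (1.4). In the species problem the degrees are at most one, and (2.1) takes the place of (1.5); see Example 1. We have not determined whether (2.3) can fail when (2.1) holds.

The next theorem requires no law of large numbers. A monotone rule has *Carathéodory number at most $c$* if every $x\in H(A)$ lies in $H(W)$ for some $W\subset A$ with $|W|\le c$. We call $W$ a *witness* for $x$.

THEOREM 2. *Suppose that, for some $\delta>0$,*

$$P_n\{\widehat Q_n\le1-\delta\}\to1.\tag{2.4}$$

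*Then (1.4) holds in each of the following cases.*

(i) *The observations are finite subsets of a countable set of species, $H$ is given by (1.6), $E_n|X_1|\le K_n$ with $K_n\ge1$, and*

$$\frac{V_n}{\log^2n\,\log^4(nK_n)}\to\infty\quad\text{in probability}.\tag{2.5}$$

(ii) *The rule is monotone, its Carathéodory number is at most $c_n\ge1$, and*

$$\frac{V_n}{c_n^4\log^2n}\to\infty\quad\text{in probability}.\tag{2.6}$$

REMARK 2. Given $K_n$ or $c_n$, the conditions involve only the observable statistics $\widehat Q_n$ and $V_n$. Nothing is assumed about the tail of the distribution or the dependence between species, and even the order of magnitude of $V_n$ may be random. For bounded $c_n$, the threshold $\log^2n$ is sharp (Example 2). The dependence on $K_n$ in (2.5) cannot be dropped (Example 3), but we do not claim that the exponents there are optimal.

The logarithms disappear if a vanishing fraction of the sample sizes is excepted.

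THEOREM 3. *For each $N$, consider a monotone rule and a probability $P_N$ such that $d_i(k)\le D_N$ almost surely for $i\le k\le3N$, where $D_N\ge1$. If*

$$\frac1N\sum_{n=N+1}^{2N}P_N\{V_n\le MD_N^2\}\to0\qquad\forall M>0,\tag{2.7}$$

*then*

$$\frac1N\sum_{n=N+1}^{2N}\sup_t|P_N\{T_n\le t\}-\Phi(t)|\to0.\tag{2.8}$$

COROLLARY 1. *Fix a distribution and a monotone rule with uniformly bounded degrees. Then (1.4) holds along a set of integers of density one if and only if $V_n\to\infty$ in probability along a set of density one.*

REMARK 3. The order $D_N^2$ in (2.7) is sharp: by Example 3, no fixed $M$ suffices. All our proofs use compactness and give no rate of convergence.

2.2. *The Cauchy–Riemann equation and proofs of theorems.* We drop the subscript $n$ from $P_n$, $E_n$ and constants when no confusion can arise. Define

$$R_k=k-F_1(k),\qquad \xi_k=F_1(k)-kQ_k,\qquad \iota_k=I\{X_k\notin H(A_{k-1})\}.$$

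Thus $\iota_k$ indicates that $k$ is a singleton of $A_k$. With $0/0=0$, exchangeability gives

$$E\{\iota_k/F_1(k)\}\le1/k.\tag{2.9}$$

LEMMA 1. (i) *If $i$ is not a singleton of $A_k$, then $A_k-i$ has $F_1(k)+d_i(k)$ singletons.*

(ii) *$Q_k<1$ almost surely on $\{R_k>0\}$, and $E[R_k/\{k(1-Q_k)\}]\le1$.*

(iii) *Let $H$ be monotone. Let $b_k$ and $\ell_k$ count the singletons and the doubletons of $A_{k-1}$, respectively, that lose this status in $A_k$. Then*

$$F_1(k)=F_1(k-1)+\iota_k-b_k,\qquad R_k=R_{k-1}+1-\iota_k+b_k.$$

*If the degrees of $A_k$ are at most $D$, where $D\ge1$, then $F_2(k)\le F_2(k-1)+Db_k$ and*

$$-b_k-2\ell_k\le V_k-V_{k-1}\le\frac{\iota_kR_{k-1}+(1-\iota_k)F_1(k-1)}k+3Db_k.\tag{2.10}$$

Theorem 1 is the case $w_k=1$ of the following result. The weights will allow us to condition on the size of $V_k$.

THEOREM 4. *Let $s=s_n\to\infty$, $\rho=\rho_n\in(0,1]$ and $m=\lfloor n\rho/s\rfloor\to\infty$. For each $n$, let $w_k\ge0$, $n\le k\le n+m$, be bounded functions of $A_k$ with $Ew_n=1$. Suppose*

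$$\sum_{k=n+1}^{n+m}E\Big(1+\frac{1-\iota_k}\rho\Big)|w_k-w_{k-1}|\to0,\tag{2.11}$$

$$\max_{n\le k\le n+m}Ew_k\Big\{\Big|\frac{1-Q_k}\rho-1\Big|+\Big|\frac{V_k}{s^2}-1\Big|\Big\}\to0.\tag{2.12}$$

*Then $Ew_kI\{T_k\le t\}\to\Phi(t)$, uniformly in $t$ and $n\le k\le n+m$, if and only if*

$$\frac1{ms^2}\sum_{k=n+1}^{n+m}Ew_k\sum_id_i(k)I\{d_i(k)>\varepsilon s\}\to0\qquad\forall\varepsilon>0.\tag{2.13}$$

PROOF OF THEOREM 4. By (2.11), $Ew_k\to1$ uniformly in $k$. By (2.12), we may replace $T_k$ by $Z_k=\xi_k/s$. Define the measures

$$\nu_k(g)=Ew_kg(Z_k),\qquad\mu_k(g)=\rho^{-1}E(1-Q_k)w_kg(Z_k).$$

Their total variation distance tends to zero uniformly in $k$. We write $\operatorname{av}$ for the average over $n<k\le n+m$.

*Step 1. An exact relation.* Let $\sum_i'$ denote summation over the nonsingletons of $A_k$, and put $\tilde d_i=d_i(k)+Q_k$. On $\{\iota_k=0\}$ we have $Q_{k-1}=Q_k$ and, by Lemma 1(i), $\xi_{k-1}=\xi_k+\tilde d_k$. Since $E(1-\iota_k\mid A_{k-1})=1-Q_{k-1}$, exchangeability gives, for bounded $g$,

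$$\begin{aligned}\rho\mu_{k-1}(g)&=E(1-\iota_k)w_{k-1}g(Z_{k-1})\\&=\frac1kEw_k{\sum_i}'g(Z_k+\tilde d_i/s)-E(1-\iota_k)(w_k-w_{k-1})g(Z_{k-1}).\end{aligned}$$

On the other hand, $k(1-Q_k)=R_k+\xi_k$, so that $\rho\mu_k(g)=k^{-1}Ew_k(R_k+\xi_k)g(Z_k)$. Put

$$\Delta_kg=s^{-1}{\sum_i}'\{g(Z_k+\tilde d_i/s)-g(Z_k)\}.$$

This sum has $R_k$ terms. Subtracting, summing over $k$ and using (2.11), we obtain, uniformly in $l\le m$,

$$\nu_{n+l}(g)-\nu_n(g)=\sum_{k=n+1}^{n+l}\frac s{k\rho}Ew_k\{Z_kg(Z_k)-\Delta_kg\}+o(1).\tag{2.14}$$

Here $s/(k\rho)=(1+o(1))/m$ uniformly in $k$.

*Step 2. A moment bound.* Let $V_k^*=\sum_i'\tilde d_i=Q_kR_k+2F_2(k)$. Then $|V_k^*-V_k|\le|\xi_k|$. For $g(z)=\max\{-1,\min(z,1)\}$, we have

$$zg(z)\ge|z|-1,\qquad \Delta_kg\le V_k^*/s^2\le V_k/s^2+|Z_k|/s.$$

Thus (2.14) with $l=m$ gives the first of the relations

$$\operatorname{av}Ew_k|Z_k|\le4+o(1),\qquad \operatorname{av}Ew_k|V_k^*/s^2-1|\to0.\tag{2.15}$$

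The second follows from the first and (2.12).

*Step 3. The limiting equation.* Assume (2.13), and let $g\in C_c^2(\mathbb R)$. For $\varepsilon s\ge1$, Taylor's formula and $\tilde d_i\le d_i(k)+1$ give

$$\Big|\Delta_kg-\frac{V_k^*}{s^2}g'(Z_k)\Big|\le\frac{C_g}{s^2}\Big[\varepsilon V_k^*+\sum_id_i(k)I\{d_i(k)>\varepsilon s\}\Big].$$

Hence, uniformly in $l\le m$,

$$\nu_{n+l}(g)-\nu_n(g)=\frac1m\sum_{k=n+1}^{n+l}\nu_k(zg-g')+o(1),$$

in which Stein's operator [16] appears. In particular, the functions $u\mapsto\nu_{n+\lfloor um\rfloor}(g)$ are uniformly Lipschitz on $[0,1]$, up to $o(1)$. By diagonalization, every subsequence has a further subsequence along which they converge uniformly in $u$, for every continuous $g$ of compact support. The limits $\nu^u$ are subprobability measures, vaguely continuous in $u$, and

$$\nu^u(g)-\nu^0(g)=\int_0^u\nu^v(zg-g')\,dv,\qquad g\in C_c^2(\mathbb R).\tag{2.16}$$

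By (2.15), $\int_0^1\nu^v(|z|)\,dv\le4$, and $\int_0^1\nu^v(\mathbb R)\,dv\ge1-4/M$ for every $M$. Thus $\nu^v(\mathbb R)=1$ for almost all $v$. Smooth truncation and dominated convergence extend (2.16) to $g(z)=e^{i\tau z}$. With $\phi(\tau,u)=\nu^u(e^{i\tau z})$, this reads

$$\phi(\tau,u)-\phi(\tau,0)=-i\int_0^u\{\partial_\tau\phi(\tau,v)+\tau\phi(\tau,v)\}\,dv.\tag{2.17}$$

It follows that $\phi(0,u)$ is continuous, so that $\phi(0,u)=1$ for all $u$. Consequently $\nu^u$ is weakly continuous in $u$, and $\phi$ is jointly continuous.

*Step 4. Identification of the limit.* For $0<\theta<1$, put

$$\psi(\tau,u)=e^{\tau^2/2}\,\frac1\theta\int_u^{u+\theta}\phi(\tau,v)\,dv,\qquad0<u<1-\theta.$$

This function is continuously differentiable, since $|\partial_\tau\phi(\tau,v)|\le\nu^v(|z|)$. By (2.17),

$$\partial_\tau\psi=i\,\partial_u\psi.$$

Thus $\psi$ is a holomorphic function of $u+i\tau$ in a vertical strip. It equals one on the segment $\tau=0$, and therefore everywhere. Letting $\theta\to0$ and using continuity, we find $\phi(\tau,u)=e^{-\tau^2/2}$ for all $u\in[0,1]$. This proves the sufficiency of (2.13).

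*Step 5. Necessity.* We use a construction akin to the zero bias coupling [11]. Suppose $\nu_k$ converges to the standard normal law uniformly in $k$. Define a measure on the pairs $(z,y)\in\mathbb R\times[0,\infty)$ by

$$\Lambda_n(f)=\operatorname{av}Ew_k\,s^{-2}{\sum_i}'\tilde d_i\int_0^1f(Z_k,t\tilde d_i/s)\,dt.$$

By (2.15), its mass tends to one and its $z$-marginal tends to $\Phi$. For $g\in C_c^2(\mathbb R)$, (2.14) gives

$$\Lambda_n\{g'(z+y)\}=\operatorname{av}Ew_k\Delta_kg\to\int zg\,d\Phi=\int g'\,d\Phi.$$

Any vague limit of the law of $z+y$ therefore differs from $\Phi$ by a finite signed measure with zero distributional derivative, and so equals $\Phi$. Hence $\Lambda_n\{\arctan(z+y)-\arctan z\}\to0$. Since $y\ge0$ and $z$ is tight, $\Lambda_n\{y>\varepsilon/2\}\to0$. This quantity is at least half the left-hand side of (2.13). □

To prove Theorems 2 and 3, we take the weights to be indicators of small cells. Let $D\ge1$, $\kappa\ge4$, $h\in(0,1]$ and $\eta\in[0,1)$ depend on $n$. Let $J_k$ be an indicator function of $A_k$ that vanishes if some degree exceeds $D$. For $(\alpha,\beta)$ in $\Omega=\{e^\alpha\ge\kappa,\ \eta\le e^\beta\le1\}$, define

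$$I_k'=I\{\alpha\le\log V_k<\alpha+h\},\qquad I_k''=I\{\beta\le\log(1-Q_k)<\beta+h\},\qquad I_k=J_kI_k'I_k'',$$

$$\Gamma_n(\alpha,\beta)=\sum_{0<k-n\le ne^{\beta-\alpha/2}}E\{1+e^{-\beta}(1-\iota_k)\}|I_k-I_{k-1}|.$$

If $I_k'\ne I_{k-1}'$, then $\alpha$ or $\alpha+h$ lies between $\log V_{k-1}$ and $\log V_k$. The analogous statement holds for $I_k''$. We call this the *crossing property*.

The remaining ingredients are the following lemmas.

LEMMA 2. *Suppose $h\to0$, $\kappa/D^2\to\infty$,*

$$P\{J_n=1,\ V_n\ge e\kappa,\ 1-Q_n\ge e\eta\}\to1\qquad\text{and}\qquad\iint_\Omega\Gamma_n\,d\alpha\,d\beta=o(h^2).$$

*Then (1.4) holds.*

For a fixed $x$ and $A$, let $\lambda(x,A)=P\{x\in H(A+X')\}$, where $X'$ is a new observation. Call $A_k$ *regular* if its degrees are at most $D$, and $\lambda(X_i,A_k-B)\le L/n$ whenever $i\in B$ and $B$ is a singleton or a doubleton.

LEMMA 3. *We have $\max_{n\le k\le2n}P\{A_k\text{ is not regular}\}=O(1/n)$ for the following rules and constants:*

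(i) *the rule (1.6) with $E|X_1|\le K_n$ and $K_n\ge1$, for $L=8\log(nK_n)$ and $D=2eL\lceil2\log n\rceil$;*

(ii) *a monotone rule with Carathéodory number at most $c\in[1,n/8]$, for $L=48c\log n$ and $D=c$.*

LEMMA 4. *Let $H$ be monotone, with $d_i(k)\le D$ almost surely for $i\le k\le3N$. Let $\Psi(y)=(\kappa+y)^{-1/2}$. Then, for an absolute constant $C$,*

$$\sum_{k=N+1}^{3N}E|\Psi(V_k)-\Psi(V_{k-1})|\le CD/\sqrt\kappa.$$

PROOF OF THEOREM 2. In case (ii), $V_n\le(c_n+1)n$ because the degrees are at most $c_n$, so that (2.6) implies $c_n=o(n)$. Take $D$ and $L$ from Lemma 3. In both cases $V_n/(DL)^2\to\infty$ in probability. Choose $\kappa$ with $\kappa/(DL)^2\to\infty$ and $V_n/\kappa\to\infty$ in probability, and put

$$J_k=I\{A_k\text{ is regular},\ R_k\ge\delta n\},\qquad\gamma=\frac{DL}{\sqrt\kappa}+P\{R_n<\delta n\},\qquad h=\eta=\gamma^{1/5}.$$

By (2.4), $\gamma\to0$. By Lemma 1(ii), $1/(1-Q_n)$ is bounded in probability. Thus the probability condition of Lemma 2 holds, and it remains to bound $\Gamma_n$. Only indices $n<k\le n+n/\sqrt\kappa$ occur in it. Below, $C$ may depend on $\delta$.

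Since $R_k$ is nondecreasing, Lemma 3 gives

$$\sum_kE|J_k-J_{k-1}|\le P\{R_n<\delta n\}+C/\sqrt\kappa\le C\gamma.\tag{2.18}$$

By monotonicity and Lemma 3,

$$E(Q_{k-1}-Q_k)=E\,\iota_k\lambda(X_k,A_{k-1})\le CL/n.\tag{2.19}$$

A singleton or doubleton $B$ of $A_{k-1}$, with $i\in B$, loses its status in $A_k$ only if $X_i\in H(A_{k-1}-B+X_k)$. Thus, on $\{J_{k-1}=1\}$,

$$E(b_k+\ell_k\mid A_{k-1})\le\frac Ln\{F_1(k-1)+F_2(k-1)\},\qquad F_1(k-1)+F_2(k-1)\le\frac2\delta V_{k-1}.$$

On the same event, $\iota_k/(\kappa+V_{k-1})\le C\iota_k/F_1(k)$, because $F_1(k)\le F_1(k-1)+1$. It follows from (2.9) and (2.10) that

$$EJ_{k-1}J_k\frac{|V_k-V_{k-1}|}{\kappa+V_{k-1}}\le\frac{CDL}n.\tag{2.20}$$

Now

$$|I_k-I_{k-1}|\le|J_k-J_{k-1}|(I_k'I_k''+I_{k-1}'I_{k-1}'')+J_{k-1}J_k|I_k'-I_{k-1}'|I_k''+I_{k-1}'|I_k''-I_{k-1}''|.$$

Each of $I_k'$ and $I_k''$ has integral at most one in its own variable. The crossing property gives

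$$\int_{\log\kappa}^\infty|I_k'-I_{k-1}'|\,d\alpha\le\min\Big\{2,\ 4\Big|\log\frac{\kappa+V_k}{\kappa+V_{k-1}}\Big|\Big\}\le\frac{8|V_k-V_{k-1}|}{\kappa+V_{k-1}},$$

$$\int_{\log\eta}^0|I_k''-I_{k-1}''|\,d\beta\le\frac{2(Q_{k-1}-Q_k)}\eta.$$

Since $1+e^{-\beta}\le2/\eta$ on $\Omega$, (2.18)–(2.20) yield $\iint_\Omega\Gamma_n\le C\gamma/\eta^2=Ch^3$. Lemma 2 completes the proof. □

PROOF OF THEOREM 3. Write $D=D_N$. By (2.7), there is $\kappa=\kappa_N$ with $\kappa/D^2\to\infty$ such that the average of $P\{V_n<e\kappa\}$ over $N<n\le2N$ tends to zero. Take $h=(D/\sqrt\kappa)^{1/4}$, $\eta=0$ and $J_k=I\{\max_id_i(k)\le D\}$, which is one almost surely. Since $I_k''=I_{k-1}''$ when $\iota_k=0$, the $k$th term of $\Gamma_n$ is at most

$$E\{2e^{-\beta}|I_k'-I_{k-1}'|I_k''+I_{k-1}'|I_k''-I_{k-1}''|\}.$$

For fixed $(\alpha,\beta)$, a given $k$ occurs for at most $2Ne^{\beta-\alpha/2}$ values of $n\in(N,2N]$, and only if $N<k\le3N$. By the crossing property,

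$$\int_{\log\kappa}^\infty e^{-\alpha/2}|I_k'-I_{k-1}'|\,d\alpha\le C|\Psi(V_k)-\Psi(V_{k-1})|,\qquad\int_{-\infty}^0e^\beta|I_k''-I_{k-1}''|\,d\beta\le2(Q_{k-1}-Q_k).$$

Therefore, by Lemma 4,

$$\frac1N\sum_{n=N+1}^{2N}\iint_\Omega\Gamma_n\le C\sum_{k=N+1}^{3N}E\Big\{|\Psi(V_k)-\Psi(V_{k-1})|+\frac{Q_{k-1}-Q_k}{\sqrt\kappa}\Big\}\le C'h^4.$$

By Markov's inequality, we can discard $o(N)$ values of $n$ so that $\iint_\Omega\Gamma_n\le h^3$ and $P\{V_n<e\kappa\}=o(1)$ uniformly over the others. Lemma 2 applies to every sequence $n=n_N$ of the remaining values. This proves (2.8). □

PROOF OF COROLLARY 1. A bounded nonnegative sequence tends to zero along a set of density one if and only if its averages over $(N,2N]$ tend to zero. Thus sufficiency follows from Theorem 3.

Conversely, let (1.4) hold along a set $\mathcal N$ of density one, and let $D\ge1$ bound the degrees. Along $\mathcal N$, $P\{V_n=0\}\le P\{T_n=0\}\to0$. In particular, $P\{R_j>0\}>0$ for some $j$. A nonsingleton of a subsample is a nonsingleton of the whole sample, so division into blocks of size $j$ shows that $R_n\to\infty$ almost surely.

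Suppose $P\{V_n\le M\}\ge2q>0$ for infinitely many $n\in\mathcal N$. Since $V_n\ge\min\{F_1(n),R_n\}/2$, this event implies $F_1(n)\le2M$ and $F_2(n)\le M$, outside a set of vanishing probability. These counts then take finitely many values, while $T_n$ has a continuous limit law. Hence, for some $\delta>0$ and infinitely many $n$,

$$P\{F_1(n)\le2M,\ F_2(n)\le M,\ \delta\le nQ_n\le1/\delta\}\ge q.$$

Fix an integer $x>2M/\delta$. Given this event, the next $2xn$ observations all lie in $H(A_n)$ with probability at least $e^{-3x/\delta}$, for large $n$. If they do, Lemma 1(iii) gives $F_1(k)\le2M$ and $V_k\le8DM$ for $xn\le k\le2xn$, while $kQ_k\ge x\delta$. Taking $k\in\mathcal N$ in this range and passing to the limit, we obtain

$$qe^{-3x/\delta}\le\Phi\big(-(x\delta-2M)/\sqrt{8DM}\big).$$

This is false for large $x$. □

**3. Examples.** The first example compares Theorem 1 with [17]. The second lists applications, and the third shows what can go wrong when the degrees are large.

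EXAMPLE 1 (*Species*). Here $d_i(k)\le1$, so that (2.3) is automatic. Let $f_j(k)=EF_j(k)$, and take

$$\rho_n=1-f_1(n)/n,\qquad s_n^2=\rho_nf_1(n)+2f_2(n).$$

Assume $s_n\to\infty$. Since $2f_2(n)\le n\rho_n$, we have $s_n^2\le2n\rho_n$ and $m_n\to\infty$. The following estimates are uniform in $n\le k\le n+m_n$.

The mean $E(1-Q_k)=\sum_ap_a\{1-(1-p_a)^k\}$ is increasing and concave in $k$, and equals $\rho_n$ at $k=n-1$. It is therefore $(1+o(1))\rho_n$. The indicators of absence of the species are negatively correlated, so that

$$\operatorname{Var}Q_k\le\sum_ap_a^2(1-p_a)^n\le\rho_n/(n-1)=o(\rho_n^2).$$

This gives the first half of (2.1). For $j=1,2$, the inequality $1-p_a-p_{a'}\le(1-p_a)(1-p_{a'})$ gives

$$EF_j(k)\{F_j(k)-1\}\le\Big\{\binom kj\sum_ap_a^j(1-p_a)^{k-2j}\Big\}^2=\{(1+o(1))f_j(k)+o(1)\}^2.$$

Thus $\operatorname{Var}F_j(k)\le f_j(k)+o(1+f_j^2(k))$. Moreover,

$$|f_j(k)-f_j(n)|\le o(f_j(n))+\binom nj\sum_ap_a^j(1-p_a)^{n-j}\min(1,m_np_a).\tag{3.1}$$

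Case 1. $\liminf\rho_n>0$. By Lemma 1 of [17], $s_n$ and $\sigma_n$ have the same order. The last term of (3.1) is $O(s_n)$ for $j=1$, and is $o(s_n^2)$ for $j=2$ under (1.5). Thus (1.5) implies (2.1). Conversely, (2.1) implies (1.5), by Theorem 1 and the necessity proved in [17]. The Lindeberg condition of Zhang and Zhang therefore says exactly that the variance estimate is asymptotically unchanged by $m_n$ further observations.

Case 2. $\rho_n\to0$. This case is left open in Remark 4 of [17]. Now $s_n^2$ has the order $n\rho_n$, and $m_n=O(\sqrt n)$. Species with $p_a>n^{-3/4}$ are negligible, so that (3.1) is $o(s_n^2)$ for $j=2$. Also $ER_k=kE(1-Q_{k-1})\sim n\rho_n$. Deleting a singleton leaves $R_k$ unchanged, and deleting any other observation lowers it by at most two. The Efron–Stein inequality then gives $\operatorname{Var}R_k\le4ER_k$. Since $V_k=R_k(1-R_k/k)+2F_2(k)$, (2.1) follows. Thus (1.4) holds whenever $f_1(n)/n\to1$ and $n-f_1(n)\to\infty$.

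EXAMPLE 2 (*Incidence data and partial orders*). Under (1.6), a singleton is an observation containing a species found in no other. A doubleton is a pair of nonsingleton observations sharing a species found in no third. Thus $F_1$ and $F_2$ count observations and pairs of observations, not species. If $E|X_1|\le n^{O(1)}$ and (2.4) holds, Theorem 2 gives (1.4) when $V_n/\log^6n\to\infty$ in probability.

If every observation has at most $c$ species, the Carathéodory number and the degrees are at most $c$. For fixed $c$, the threshold becomes $\log^2n$, and Corollary 1 applies to every fixed distribution. The same is true, with $c=1$, of the upper set generated by a sample in a partially ordered space, for which [5] gives a mean squared error bound.

The threshold $\log^2n$ cannot be lowered even for $c=1$. As in Example 3 of [17], take equally likely species with $np_a=\log n-\log\log n-\log M+o(1)$, for any fixed $M>0$. Then $V_n/\log^2n\to M$ in probability and (1.5) fails. By Corollary 1 of [17], (1.4) fails too.

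EXAMPLE 3 (*Blocks with a threshold*). Fix an integer $M\ge1$, and let $D\to\infty$ through integers with $D^2=o(N)$. For each $j=1,\ldots,2D$, take $M$ blocks of probability $j/N$, each consisting of $D^4$ equally likely points. Put the remaining probability on one further point. Let $H(A)$ consist of $A$ and all blocks in which $A$ has at least $D$ distinct points. This rule is monotone, with Carathéodory number and degrees at most $D$.

Let $n/N\to t\in[1,2]$ and $\mu=M/t$. The blocks have total probability $o(1)$, so their counts $Y_B$ are within $o(1)$ in total variation of independent Poisson variables with the same means $\lambda_B$. With probability tending to one, no point of a block is drawn twice. Then

$$F_1(n)=\sum_BY_BI\{Y_B\le D\},\qquad2F_2(n)=D(D+1)\sum_BI\{Y_B=D+1\},$$

$$\xi_n=D\sum_BI\{Y_B=D\}+\sum_B(Y_B-\lambda_B)I\{Y_B<D\}+o(1).$$

Riemann sums of gamma densities show that $\sum_BP\{Y_B=D\}$ and $\sum_BP\{Y_B=D+1\}$ tend to $\mu$. The corresponding numbers of blocks therefore converge to independent Poisson variables $\Pi_0$ and $\Pi_1$ with mean $\mu$. With probability tending to one, only blocks with $|\lambda_B-D|\le D^{2/3}$ contribute to them. Since $E(Y_B-\lambda_B)I\{Y_B<D\}=-DP\{Y_B=D\}$, these blocks contribute mean $-(\mu+o(1))D$ and variance $o(D^2)$ to the last sum in $\xi_n$. The blocks with smaller means contribute an independent centered Poisson variable of variance $(\mu/2+o(1))D^2$. Finally, $F_1(n)/D^2\to\mu/2$ in probability. Hence

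$$T_n\xrightarrow{\mathrm D}\frac{\Pi_0-\mu+\sqrt{\mu/2}\,Z}{\sqrt{\mu/2+\Pi_1}},$$

where $Z$ is an independent standard normal variable. The limit exceeds a large $x$ with probability at least $e^{-O(x\log x)}$, so it is not normal.

Thus normality fails along every sequence $n\in(N,2N]$, although $P\{V_n\ge MD^2/5\}\to1$. This proves the sharpness claimed in Remark 3.

The rule also has the form (1.6). Identify a point of a block with the family of all $(D-1)$-subsets of that block which do not contain it, and give the further point a species of its own. With $D=\lfloor N^{1/3}\rfloor$, we obtain exponentially large set-valued observations for which (2.4) holds, $V_n$ has the order $n^{2/3}$, and (1.4) fails.

## APPENDIX: PROOFS OF LEMMAS

PROOF OF LEMMA 1. (i) Since $H(A_k-i)=H(A_k)$, an index $j$ is a singleton of $A_k-i$ if and only if $H(A_k-i-j)\ne H(A_k)$. If equality holds, then $X_i\in H(A_k-i-j)$, and (1.1) gives $H(A_k-j)=H(A_k)$. Thus every singleton of $A_k$ is a singleton of $A_k-i$. The other singletons of $A_k-i$ are the $d_i(k)$ indices that form a doubleton with $i$.

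(ii) For nonnegative $f$, exchangeability and (1.1) give

$$k^{-1}ER_kf(Q_k)=E(1-\iota_k)f(Q_{k-1})=E(1-Q_{k-1})f(Q_{k-1}).$$

Take $f(q)=I\{q=1\}$, and then $f(q)=I\{q<1\}/(1-q)$.

(iii) By monotonicity, nonsingletons remain nonsingletons, which gives the two identities. Let $\{i,j\}$, $i<j$, be a doubleton of $A_k$. If $j=k$, then $i$ is a singleton of $A_{k-1}$. If $j<k$, then $X_i\notin H(A_{k-1}-i-j)$, so the pair is a doubleton of $A_{k-1}$ unless it contains a singleton of $A_{k-1}$. Every new doubleton thus contains one of the $b_k$ lost singletons, and

$$-\ell_k\le F_2(k)-F_2(k-1)\le Db_k.$$

Write $V_k=v(F_1(k),R_k)+2F_2(k)$ with $v(x,y)=xy/(x+y)$. For $x+y=k-1$,

$$0\le v(x+1,y)-v(x,y)\le y/k,\qquad0\le v(x,y+1)-v(x,y)\le x/k.$$

Since $x\mapsto v(x,k-x)$ is 1-Lipschitz on $[0,k]$, (2.10) follows. □

PROOF OF LEMMA 2. Let $p_n(\alpha,\beta)=EI_n$. The variable $h^{-2}\iint_\Omega I_n$ is at most one. By the hypothesis and Lemma 1(ii), it equals one with probability tending to one. Thus the measure $\omega_n=h^{-2}p_n\,d\alpha\,d\beta$ on $\Omega$ has mass tending to one.

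On $\{J_n=1\}$ we have $V_n\le(D+1)R_n$, so that $R_n/\sqrt{V_n}\to\infty$ in probability. By Lemma 1(ii), the same is true of $n(1-Q_n)/\sqrt{V_n}$. When $I_n=1$, this variable is at most $e\cdot ne^{\beta-\alpha/2}$. Hence $ne^{\beta-\alpha/2}\to\infty$ in $\omega_n$-measure. By the second hypothesis, $\Gamma_n/p_n\to0$ in $\omega_n$-measure. There are therefore sets $\Omega_n'\subset\Omega\cap\{p_n>0\}$, with $\omega_n(\Omega_n')\to1$, on which both limits are uniform.

Take any sequence $(\alpha,\beta)\in\Omega_n'$, and apply Theorem 4 with $s=e^{\alpha/2}$, $\rho=e^\beta$ and $w_k=I_k/p_n$. The left-hand side of (2.11) is $\Gamma_n/p_n$. Condition (2.12) holds because $h\to0$, and (2.13) holds because $D/s\to0$. Thus $P\{T_n\le t\mid I_n=1\}\to\Phi(t)$ uniformly on $\Omega_n'$. Finally, $h^{-2}\iint_{\Omega_n'}I_n$ is at most one and its mean tends to one, so that

$$P\{T_n\le t\}=\iint_{\Omega_n'}P\{T_n\le t\mid I_n=1\}\,d\omega_n+o(1)\to\Phi(t).\qquad\square$$

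PROOF OF LEMMA 3. Let $n$ be large. There are at most $4n^2$ pairs $(i,B)$ with $i\in B\subset\{1,\ldots,k\}$ and $|B|\le2$.

(i) Let $\pi_a=P\{a\in X_1\}$, so that $\sum_a\pi_a\le K_n$. Call species $a$ *common* if $n\pi_a>L$. If $X_i\notin H(A_k-B)$, then $X_i$ contains a species $a$ absent from $A_k-B$, and $\lambda(X_i,A_k-B)\le\pi_a$. For a given $(i,B)$, the probability that some such species is common is at most $K_ne^{-L/2}\le n^{-4}$. This settles the condition on $\lambda$.

For the degrees, let $r=\lceil2\log n\rceil$ and $U=X_1\setminus\bigcup_{r+1<j\le k}X_j$. Put $\pi_U=\max_{a\in U}\pi_a$, with $\pi_\emptyset=0$. Suppose $\{1,2\},\ldots,\{1,r+1\}$ are all doubletons. Then $X_2,\ldots,X_{r+1}$ cover $U$, and no proper subfamily does. These $r$ sets can therefore be ordered so that each contains the first species of $U$, in a fixed enumeration, missed by its predecessors. Given $U$, this has probability at most $\pi_U^r$ for each of the $r!$ orders. Thus

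$$E\binom{d_1(k)}r\le\binom{k-1}r\,r!\,E\pi_U^r\le2^rE(n\pi_U)^r.$$

We have $P\{a\in U\}\le\pi_ae^{-n\pi_a/2}$, and $t^re^{-t/2}$ is decreasing for $t\ge L\ge2r$. Therefore

$$E(n\pi_U)^r\le L^r+\sum_{a\text{ common}}\pi_a(n\pi_a)^re^{-n\pi_a/2}\le L^r(1+K_ne^{-L/2})\le2L^r.$$

Since $\binom dr\ge(d/r)^r$ for $d\ge r$, we obtain

$$P\{d_1(k)>D\}\le2(2Lr/D)^r=2e^{-r}\le2n^{-2}.$$

A union bound over the $k$ indices proves (i).

(ii) If $\{i,j\}$ is a doubleton, then $j$ belongs to every witness for $X_i\in H(A_k-i)$. Thus $d_i(k)\le c$. The same count is used for convex hulls in [5].

To bound $\lambda$ we split the sample, in the spirit of the proof of the $\varepsilon$-net theorem [13]. Fix $x$, and let $A$ be a sample of size $k'\ge n-2$. Let $A'$ be $A$ without its last $l=\lfloor k'/(2c)\rfloor\ge n/(4c)$ observations. Given the multiset $A$, the deleted observations form a uniformly chosen $l$-subset. A witness for $x\in H(A+y)$ avoids them with probability at least $1-cl/k'\ge1/2$. Hence

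$$E\{\lambda(x,A')\mid A\}\ge\lambda(x,A)/2.$$

Since $\lambda(x,A')\le\lambda(x,A)$, the event $\lambda(x,A')\ge\lambda(x,A)/4$ has conditional probability at least $1/3$. If $x\notin H(A)$, none of the last $l$ observations lies in $\{y:x\in H(A'+y)\}$. Consequently,

$$\begin{aligned}P\{x\notin H(A),\ \lambda(x,A)>L/n\}&\le3P\{x\notin H(A),\ \lambda(x,A')>L/(4n)\}\\&\le3e^{-lL/(4n)}\le3n^{-3}.\end{aligned}$$

Apply this with $x=X_i$ and $A=A_k-B$, which are independent, and sum over $(i,B)$. □

PROOF OF LEMMA 4. The function $G(t,z)=\Psi(t)-\Psi(t+z)$, for $t,z\ge0$, is decreasing in $t$. It is increasing, concave and subadditive in $z$, and $G(t,z)\le(z/2)(\kappa+t)^{-3/2}$. Put $t=\min\{F_1(k-1),R_{k-1}\}/2$. Then $t\le V_{k-1}$ and $G(t,2t/k)\le1/(k\sqrt\kappa)$.

If $R_{k-1}\le F_1(k-1)$, (2.10) gives $V_k-V_{k-1}\le2t/k+3D(R_k-R_{k-1})$. Thus

$$\Psi(V_{k-1})-\Psi(V_k)\le\frac1{k\sqrt\kappa}+6D\{\Psi(R_{k-1}/2)-\Psi(R_k/2)\}.\tag{A.1}$$

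Otherwise, (2.10) gives $V_k-V_{k-1}\le2t/k+\iota_k+3Db_k$. For every $k$, put $x_k=F_1(k-1)-b_k=F_1(k)-\iota_k$ and $\theta_k=G(x_k/2,\iota_k/2)$. In the present case $x_k/2\le t$, so that

$$\Psi(V_{k-1})-\Psi(V_k)\le\frac1{k\sqrt\kappa}+2\theta_k+6D\,G(x_k/2,b_k/2).\tag{A.2}$$

In either case,

$$G(x_k/2,b_k/2)=\theta_k+\Psi(F_1(k)/2)-\Psi(F_1(k-1)/2),\qquad\theta_k\le\frac{\iota_k}{2F_1(k)\sqrt\kappa}.$$

The right-hand sides of (A.1) and (A.2) are always nonnegative, so their sum bounds $\{\Psi(V_{k-1})-\Psi(V_k)\}_+$ for every $k$. Summing over $N<k\le3N$, telescoping and using (2.9), we find

$$\sum_kE\{\Psi(V_{k-1})-\Psi(V_k)\}_+\le CD/\sqrt\kappa.$$

Since $0\le\Psi\le1/\sqrt\kappa$, the sum of the negative parts exceeds the sum of the positive parts by at most $1/\sqrt\kappa$. The lemma follows. □
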